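# The Price of Removing Biases from Contractive Deep Equilibrium Models: Exact Minimax Risk in Sparse Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep equilibrium (DEQ) channel estimators can be made contractive, so that they converge, and bias-free, so that they commute with scaling. Either property alone is compatible with the optimal sparse recovery rate. We show that the two together are not, and we determine the loss with its exact constant. Consider $k$-sparse channels, $m$ partial orthogonal measurements, noise variance $\sigma^2$, step size $\eta$, and signal-to-noise ratios (SNRs) up to $\mathsf S$. The minimax projected mean-squared error of bias-free contractive DEQs is asymptotically $\sigma^2(\sqrt K+K\sqrt{\mathsf S}/(2\eta\sqrt m))^2$, where $K$ is $2k$ times a logarithmic factor. For large $\mathsf S$, it becomes $\sigma^2K\sqrt{\mathsf S}/4$ for firmly nonexpansive denoisers and $\sigma^2K\sqrt{\mathsf S}$ for proximal ones. An explicit family of thresholding rules attains all three values. We also prove a nonasymptotic error floor for every such network that denoises well at a single SNR. These limits hold for any training loss, with or without labels.

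## I. Introduction

Large antenna arrays require high-dimensional sparse channels to be estimated from few noisy pilots. Received power varies widely between users, so one estimator should work over a wide range of SNRs.

Tian and Lian [1] proposed a DEQ for this task. They train it without labels by Generalized Stein's Unbiased Risk Estimate (GSURE) [2], which estimates the projected mean-squared error (PMSE), and compare it with the best supervised DEQ. Their analysis makes two architectural demands. The nonlinear estimator (NLE) inside the loop must be a contraction. It must also map zero to zero, which they enforce by deleting all biases, and they report that this costs little.

With ReLU-type activations, deleting the biases makes the NLE positively homogeneous. This raises a question about the benchmark itself: *how accurate can a DEQ be if its NLE is both contractive and positively homogeneous?* We answer this question for sparse channels.

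### A. Related Work

*1) Constrained networks:* Bias-free denoisers were advocated in [3] because they generalize across noise levels. The idea was extended to normalization-equivariant networks [4] and to learned proximal operators [5]. Separately, Lipschitz constraints and firm nonexpansiveness are used to make plug-and-play and DEQ iterations converge [6]–[8].

The closest work on homogeneous networks is by Bamberger, Heckel and Krahmer [9]. They show that bias-free ReLU networks need two hidden layers for sparse recovery, and that two suffice for any precision. They impose no contraction. A qualitative obstruction to adding one is classical: a nonexpansive map has a convex fixed-point set [10], so it cannot fix every sparse vector unless it is the identity. This gives no risk bound.

*2) Sparse estimation:* Under restricted isometry conditions, the LASSO has prediction error of order $\sigma^2k\log(n/k)$ in dimension $n$, at every SNR [11]. It is the equilibrium of soft thresholding, which is nonexpansive but not homogeneous. The square-root LASSO is homogeneous and has the same rate [12], [13].

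Bellec [14] bounds the risk of norm-penalized estimators from below by testing them on pure noise and on very strong signals. We borrow this choice of test signals, but our estimators need not minimize any objective. Barriers for convex penalties with a fixed prior and noise level appear in [15], [16]. To our knowledge, neither the rate nor the constant was known for estimators that are both homogeneous and nonexpansive.

### B. Our Contributions

- **Exact minimax risk:** We determine the minimax PMSE of bias-free DEQs with contractive, averaged, firmly nonexpansive and proximal NLEs. The loss relative to the LASSO can grow polynomially in the dimension.
- **An optimal NLE:** We construct a homogeneous thresholding rule that attains the limit in each class. Its threshold combines a noise estimate with a small multiple of the $\ell_1$ norm of its sparse output.
- **An error floor:** We show that good denoising on any one channel distribution forces a quantified relative error on noiseless sparse channels.

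Section II gives the model and Section III the construction. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\partial$ the convex subdifferential, and $t_+=\max(t,0)$. For two instances $x,x'$ of a quantity, $\Delta x=x-x'$. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

## II. System Model

### A. Measurement Model

We use the real-valued model of [1] with white noise:
$$y=Ah+\sigma g,\qquad g\sim\mathcal N(0,I_m),\qquad A\in\mathbb R^{m\times n},\qquad AA^T=I_m. \tag{1}$$
The case $A=I_n$ is plain denoising. Let $\Phi=\sqrt{n/m}\,A$. Its restricted isometry property (RIP) constant $\delta_s$ is the least $\delta$ such that $\big|\|\Phi d\|^2-\|d\|^2\big|\le\delta\|d\|^2$ for all $s$-sparse $d$.

### B. Bias-Free Contractive DEQ

Given an NLE $R:\mathbb R^n\to\mathbb R^n$ and a step size $\eta\in(0,2)$, the DEQ output solves
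$$h^\star=R\big(h^\star+\eta A^T(y-Ah^\star)\big). \tag{2}$$
If $R$ is a contraction, the solution exists and is unique.

**Definition 1 (NLE Classes).** For $\theta\in[0,\frac12]$, the class $\mathcal D_\theta$ consists of the maps $R$ that are $L$-Lipschitz for some $L<1$, satisfy $R(cz)=cR(z)$ for all $c\ge0$, and obey
$$\langle\Delta x,\Delta w\rangle+\theta\|\Delta w\|^2\ge0,\qquad x=R(z),\quad w=z-x, \tag{3}$$
for every pair of inputs. The class $\mathcal D_{\rm prox}\subset\mathcal D_0$ consists of those that are proximal maps of convex functions. We put $\rho=\theta\eta<1$, with $\rho=0$ for $\mathcal D_{\rm prox}$.

For $\theta=\frac12$, condition (3) is just nonexpansiveness. Hence $\mathcal D_{1/2}$ contains every bias-free contractive ReLU network, of any width and depth. For $\theta=0$, condition (3) is firm nonexpansiveness. In general it says that $R$ is $1/(2-2\theta)$-averaged. The NLE may depend on $A$ and on all problem parameters.

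### C. Problem Formulation

The $k$-sparse channels with SNR at most $\mathsf S$ form the set
$$\mathcal H=\{h:\|h\|_0\le k,\ \|Ah\|^2\le m\sigma^2\mathsf S\}.$$
We study the minimax PMSE
$$\mathcal M(\mathcal D)=\sigma^{-2}\inf_{R\in\mathcal D}\ \sup_{h\in\mathcal H}\ \mathbb E\|A(h^\star-h)\|^2. \tag{4}$$
The PMSE never exceeds the full MSE, so every lower bound below also applies to the MSE. Taking $R(z)=Lz$ with $L\uparrow1$ gives $\mathcal M\le m$, which is the risk of not denoising at all.

## III. A Self-Calibrating NLE

A homogeneous thresholding rule must read its threshold from its input. Let $J(x)=\sqrt{m/n}\,\|x\|_1$. The simplest member of our family is defined implicitly by
$$x=\operatorname{prox}_{tJ}(z),\qquad t=\lambda\|z-x\|+\frac{\lambda^2}{2}J(x). \tag{5}$$
The first term is the noise estimate of the square-root LASSO [12]. The second is the threshold generated by a squared $\ell_1$ penalty [17]. It restores nonexpansiveness, at the cost of a bias proportional to the signal.

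The smaller classes require a small dense component as well, reminiscent of the lava estimator [18]. Fix $\lambda>0$, $\gamma\in[0,1]$ and $\zeta\ge0$ with $\theta+\zeta>0$. For $j,v\ge0$, set
$$\bar\lambda=\frac{\lambda}{\theta+\zeta},\qquad \kappa=\frac{(1+\gamma)^2\lambda^2}{4(\theta+\zeta)},$$
$$u(j,v)=\zeta\,(v-\gamma\bar\lambda j)_+,\qquad t(j,v)=\kappa j+\bar\lambda\big(\theta v+u(j,v)\big). \tag{6}$$

**Definition 2 (Admissible Pair).** A pair $(x,w)$ is admissible if it equals $(0,0)$, or if $v=\|w\|>0$ and there is an $x_1$ such that, with $j=J(x_1)$,
$$x=x_1+u(j,v)\,w/v,\qquad w\in t(j,v)\,\partial J(x_1).$$

Rule (5) is the case $\theta=\frac12$, $\zeta=\gamma=0$.

**Lemma 1 (Well-Posedness).**

1. Every $z$ equals $x+w$ for exactly one admissible pair. The map $R_0(z)=x$ is positively homogeneous and satisfies (3). If $\theta=0$ and $\gamma=1$, it is a proximal map.
2. For every $y$, equation (2) with $R=R_0$ has a solution $x$ with $\|x\|\le C\|y\|$, where $C$ does not depend on $y$.
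3. For $0<L<1$, the map $LR_0$ belongs to $\mathcal D_\theta$, and to $\mathcal D_{\rm prox}$ if $\theta=0$ and $\gamma=1$. Its equilibrium $x_L$ satisfies
$$\eta(2-\eta)\|A(x_L-x)\|^2\le\tfrac12(L^{-1}-1)\|x\|^2.$$

The proof is in Appendix A.

## IV. Performance Limits of Bias-Free DEQs

We first define the quantity that will turn out to be the minimax risk.

**Definition 3 (Balance Level).** Let $\chi=\frac14$ for $\mathcal D_\theta$ and $\chi=1$ for $\mathcal D_{\rm prox}$. The balance level is the solution $\mathcal E\in(0,n)$ of
$$\sqrt{\mathcal E}=\sqrt K+\frac{\chi K\sqrt{\mathsf S}}{\rho\sqrt m+\sqrt{\mathcal E}},\qquad K=2k\log\frac n{\mathcal E}. \tag{7}$$

The solution is unique, since the left side increases in $\mathcal E$ and the right side decreases from $\infty$ to $0$. We consider sequences of problems with $n\to\infty$, in which all parameters may vary.

**Assumption 1 (Sparse Regime).** $\mathcal E/m\to0$ and $\delta_{\lceil\mathcal E\rceil}\to0$.

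The RIP condition is trivial for $A=I_n$. For a uniformly random partial orthogonal matrix with a fixed ratio $m/n$, it follows with high probability from $\mathcal E/m\to0$ [19].

**Assumption 2 (Nondegenerate Range).** $\limsup\eta<2$, $m\mathsf S/K\to\infty$, and $\mathsf S+\rho^2m/K\to\infty$.

Given Assumption 1 and a fixed $\eta$, this holds for $\mathcal D_{1/2}$ whenever $\mathsf S\ge1$. It holds for every class when $\mathsf S\to\infty$.

### A. Main Result

**Theorem 1 (Exact Minimax Risk).** Let $\mathcal D$ be $\mathcal D_\theta$ or $\mathcal D_{\rm prox}$. Under Assumptions 1 and 2,
$$\mathcal M(\mathcal D)\sim\mathcal E.$$
In particular, for fixed $\eta$,
$$\mathcal M(\mathcal D_{1/2})\sim\Big(\sqrt K+\frac{K\sqrt{\mathsf S}}{2\eta\sqrt m}\Big)^2,\qquad \mathcal M(\mathcal D_0)\sim\frac{K\sqrt{\mathsf S}}4,\qquad \mathcal M(\mathcal D_{\rm prox})\sim K\sqrt{\mathsf S}. \tag{8}$$

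Dividing the first expression by the largest signal energy $m\mathsf S$ gives
$$\Big(\sqrt{\frac K{m\mathsf S}}+\frac K{2\eta m}\Big)^2.$$
The first term is the usual sparse estimation error. The second depends on the SNR only through the logarithm in $K$, and it dominates once $\mathsf S\gg m/K$.

Firm nonexpansiveness is more costly, as its loss begins as soon as $\mathsf S\gg1$. Requiring a convex regularizer costs a further factor of exactly four.

When the loss dominates, the same formula governs the full MSE.

**Corollary 1 (Full MSE).** Let $\mathcal M_{\rm full}$ be (4) for $\mathcal D_{1/2}$ with the loss $\|h^\star-h\|^2$. Under Assumptions 1 and 2, there is an absolute constant $C$ such that
$$(1-o(1))\,\mathcal E\le\mathcal M_{\rm full}\le(1+o(1))\,\mathcal E+C\,\frac nm\,k\log\frac{en}k.$$

The proof is in Appendix F.

### B. Analysis of the Error Floor

Theorem 1 asks for accuracy over a whole SNR range. We next show that accuracy at one operating point already limits the network.

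**Definition 4 (Error Floor).**
$$F(R)=\sup_{\|h\|_0\le k,\ Ah\ne0}\frac{\|A(h^\star(Ah)-h)\|}{\|Ah\|}.$$

Since $h^\star$ is Lipschitz in $y$, $F(R)^2$ is the worst-case limit of the normalized PMSE as $\sigma\to0$. Let $\mu_G$ be the expected maximum of $G$ independent standard Gaussians. For $\delta_s<1$, put
$$W_s=\sqrt k\,\Big(\sqrt{\tfrac{1-\delta_s}{1+\delta_s}}\;\mu_{\lfloor n/s\rfloor}-\sqrt2\Big).$$
Recall that $\mu_G\le\sqrt{2\log G}$ and $\mu_G\sim\sqrt{2\log G}$.

**Theorem 2 (Denoising Forces a Floor).** Let $s$ be an integer with $\max\{2,k,2k\log(n/s)\}\le s\le m$, $\delta_s<1$ and $W_s>0$. Let $h_0$ be any random channel, independent of the noise, with $\mathbb E\|Ah_0\|^2\le m\sigma^2\mathsf S_0$. If $R\in\mathcal D_\theta$ has average PMSE at most $s\sigma^2$ on $h_0$, then
$$F(R)\ge\frac{W_s^2}{9\big(\rho m+\sqrt{sm}\,(1+\sqrt{\mathsf S_0})\big)}. \tag{9}$$

The proof is in Appendix C and does not use Assumptions 1 and 2.

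As an illustration, let $n/k$ be large and $\delta_s\le\frac12$. Suppose a firmly nonexpansive network attains the usual rate $s\asymp k\log(n/k)$ at a training SNR $\mathsf S_0\ge1$. Then (9) gives
$$F(R)^2\gtrsim \frac{k\log(n/k)}{m\mathsf S_0}\asymp\frac{s}{m\mathsf S_0}.$$
Thus its worst-case normalized error without any noise is, up to a constant, no smaller than its error guarantee at the training SNR.

### C. Roadmap to Main Theorem

For an equilibrium $h^\star$ with input $y$, let $p=Ah^\star$, $r=y-p$ and $X(y)=(p,r)$. Define
$$\mathcal Q(p,r)=\langle p,r\rangle+\rho\|r\|^2,$$
and let $\mathcal B$ be the associated symmetric bilinear form. The first step is a Cauchy–Schwarz inequality for this indefinite form.

**Lemma 2 (Equilibrium Inequality).** If $R$ satisfies (3), any two equilibria satisfy $\mathcal Q(X-X')\ge0$ and $\|\Delta r\|\le\|\Delta y\|/(1-\rho)$. If $R\in\mathcal D_\theta$, then for all $c\ge0$,
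$$\mathcal Q(X')-2c\,\mathcal B(X,X')+c^2\mathcal Q(X)\ge0. \tag{10}$$
If $R\in\mathcal D_{\rm prox}$, then also
$$\langle p',r'\rangle-2c\langle p',r\rangle+c^2\langle p,r\rangle\ge0. \tag{11}$$

These inequalities hold for all pairs of inputs, so we may couple two experiments as we like. The second step aligns the channel of one experiment with the noise of the other.

**Lemma 3 (Coupling).** Let $\max\{2,k\}\le s\le n$ and $\delta_s<1$. There are standard Gaussian vectors $g,g'$ and a random vector $\nu$ with the following properties.

1. $\nu$ is the image under $A$ of a $k$-sparse vector, and $\|\nu\|\le1$.
2. $g'$ is independent of $\nu$, and $\mathbb E\|g-g'\|^2\le2k\log(n/s)$.
3. Let $e$ be a function of $g$ and of variables independent of $(g,\nu)$. If $\mathbb E\|e\|^2\le s$, then $\mathbb E\langle\nu,g-e\rangle\ge W_s$.

Both lemmas are proved in Appendix B. Together they show that a network that removes the noise $g$ must also shrink the channel $\nu$.

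**Theorem 3 (Converse).** In the setting of Theorem 1, $\mathcal M(\mathcal D)\ge(1-o(1))\mathcal E$.

The last step identifies the equilibrium of $R_0$ with a LASSO solution at a data-dependent penalty level.

**Theorem 4 (Achievability).** In the setting of Theorem 1, the maps $LR_0$ with suitable parameters give $\mathcal M(\mathcal D)\le(1+o(1))\mathcal E$.

These results are proved in Appendices D and E, and they yield $\mathcal M(\mathcal D)\sim\mathcal E$. For $\mathcal D_{1/2}$, (8) follows from (7) and $\sqrt{\mathcal E}=o(\rho\sqrt m)$. For the other two classes it follows from $\rho=0$ and $\mathsf S\to\infty$.

## V. Examples

*1) Polynomial scaling:* Take $m=n/2$, $\eta=1$, $k=\lfloor n^\alpha\rfloor$ and $\mathsf S=n^\beta$, where $0<\alpha<1$ and $0<\beta<2(1-\alpha)$. Let $A$ be uniformly random. Both assumptions hold with high probability, and the risks are as follows.

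| NLE | Worst-case PMSE divided by $\sigma^2$ |
|---|---|
| Soft thresholding (uses biases) | $n^{\alpha+o(1)}$ |
| Best bias-free contraction | $n^{\max(\alpha,\,2\alpha+\beta-1)+o(1)}$ |
| Best bias-free firmly nonexpansive or proximal map | $n^{\alpha+\beta/2+o(1)}$ |

As $\beta\uparrow2(1-\alpha)$, both bias-free exponents tend to $1$, the exponent of not denoising.

*2) Avoiding the loss:* The condition $R(0)=0$ used in [1] is not itself the cause. The map
$$z\mapsto\mathrm{ReLU}(z-c\sigma\mathbf 1)-\mathrm{ReLU}(-z-c\sigma\mathbf 1)$$
satisfies it, is nonexpansive, and has the LASSO as its equilibrium. It is also bias-free as a function of $(z,\sigma)$. Supplying the noise level as an input therefore removes the obstruction, and GSURE training already requires that level.

## VI. Conclusions

We determined the minimax risk of DEQs that are both bias-free and contractive, and gave an NLE that attains it. The resulting loss is architectural, so labels cannot remove it.

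The results are worst-case statements about one network used at several SNRs. They do not conflict with the bias ablation reported in [1]. Achievability is proved for an explicit map with $L$ close to one, and not for a prescribed convolutional architecture. The exact constant remains open when $\mathcal E$ is proportional to $m$, and when $\mathsf S$ and $\rho^2m/K$ are both bounded.

## Appendix A: Proof of Lemma 1

From $\zeta(v-\gamma\bar\lambda j)\le u\le\zeta v$ and $\kappa\ge\gamma\zeta\bar\lambda^2$, we have
$$\max\{\lambda v,\kappa j\}\le t\le\lambda v+\kappa j. \tag{12}$$
If $\gamma>0$ and $u>0$, then $j<v/(\gamma\bar\lambda)$, so $\kappa j\le\lambda v/\gamma$. In that case
$$t\le2\lambda v/\gamma. \tag{13}$$

*Step 1: Inequality (3).* Take two admissible pairs, assigning $j=v=u=t=0$ to the pair $(0,0)$. Since $\langle x_1,w\rangle=tj$ and $\langle x_1',w\rangle\le tj'$, and symmetrically, we have $\langle\Delta x_1,\Delta w\rangle\ge\Delta t\,\Delta j$. Likewise $\langle\Delta(x-x_1),\Delta w\rangle\ge\Delta u\,\Delta v$, and $\|\Delta w\|\ge|\Delta v|$. By (6), the left side of (3) is therefore at least
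$$\kappa(\Delta j)^2+\Xi\,(\theta\Delta v+\Delta u),\qquad \Xi=\bar\lambda\Delta j+\Delta v.$$
There is a $\varphi\in[0,1]$ with $\Delta u=\varphi\zeta(\Delta v-\gamma\bar\lambda\Delta j)$. With $b=\theta+\varphi\zeta$, the last display equals
$$\kappa(\Delta j)^2-\bar\lambda(b+\gamma\varphi\zeta)\,\Xi\,\Delta j+b\,\Xi^2.$$
This is nonnegative, because $\bar\lambda^2(b+\gamma\varphi\zeta)^2\le(1+\gamma)^2\bar\lambda^2b^2\le4\kappa b$.

As $\theta\le\frac12$, it follows that $\|\Delta x\|\le\|\Delta(x+w)\|$, which gives uniqueness. The admissible pairs form a cone, which gives homogeneity.

*Step 2: Existence.* Let $U$ be $A$ or $I_n$, and let $y\ne0$. For $T>0$, let $x_T$ minimize $\frac12\|y-Ux\|^2+TJ(x)$, and put $r_T=y-Ux_T$. Then $U^Tr_T\in T\,\partial J(x_T)$. Moreover, $r_T$ is the projection of $y$ onto $T\mathcal C$, where
$$\mathcal C=\{r:\sqrt{n/m}\,\|U^Tr\|_\infty\le1\}$$
is compact and convex and has $0$ in its interior. Hence $N_T=\|r_T\|>0$ and $j_T=J(x_T)=\langle y-r_T,r_T\rangle/T$ are continuous in $T$.

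Let $v_T$ be the unique solution of $v/\eta+u(j_T,v)=N_T$. It is continuous in $T$ and satisfies
$$1/\eta\le N_T/v_T\le1/\eta+\zeta. \tag{14}$$
Consider the equation
$$Tv_T/N_T=t(j_T,v_T). \tag{15}$$
As $T\to\infty$, the left side diverges and the right side is eventually constant. As $T\to0$, the left side vanishes, while $Ux_T\to y$, so the right side is at least $\kappa j_T$ and stays away from zero. Thus (15) has a solution $T$.

For this $T$, set
$$w=v_TU^Tr_T/N_T,\qquad x=x_T+u(j_T,v_T)\,w/v_T. \tag{16}$$
The pair is admissible by (15). Also $y-Ux=(v_T/\eta)\,r_T/N_T$, so $w=\eta U^T(y-Ux)$.

With $U=I_n$ and step size $1$, this gives $x+w=y$, so $R_0$ is defined everywhere. With $U=A$, it shows that $x$ solves (2). By (12) and (15), $T\ge\lambda N_T$, whence $j_T\le\|y\|/\lambda$. Together with $u\le N_T\le\|y\|$, this proves part 2. For $y=0$, take $x=0$.

*Step 3: The proximal case.* Let $\theta=0$ and $\gamma=1$. For an admissible pair put $M=(\lambda j+u)/\zeta$. Then $t=\lambda M$ and $v\le M$, with $v=M$ if $u>0$. Define
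$$\|x\|_\sharp=\min_{x=x_1+x_2}\{\lambda J(x_1)+\|x_2\|\},\qquad f=\|\cdot\|_\sharp^2/(2\zeta).$$
We have $\langle x',w\rangle\le M\|x'\|_\sharp$ for every $x'$, while $\langle x,w\rangle=\zeta M^2$ and $\|x\|_\sharp\le\zeta M$. Therefore
$$\langle x',w\rangle-f(x')\le\zeta M^2/2\le\langle x,w\rangle-f(x).$$
So $w\in\partial f(x)$ and $R_0=\operatorname{prox}_f$.

*Step 4: Strict contraction.* Condition (3) reads $\langle\Delta z,\Delta w\rangle\ge(1-\theta)\|\Delta w\|^2$. It is convex in $R$ and holds for $R=0$, so it holds for $LR_0$. A map is proximal if and only if it is nonexpansive and is the gradient of a convex function [20]. This property also passes from $R_0$ to $LR_0$.

Let $d=x_L-x$ and $\epsilon=L^{-1}-1$. Nonexpansiveness of $R_0$ gives
$$\|d+\epsilon x_L\|^2\le\|d-\eta A^TAd\|^2=\|d\|^2-\eta(2-\eta)\|Ad\|^2.$$
Part 3 now follows from $\langle x_L,d\rangle\ge-\|x\|^2/4$. ∎

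## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* At an equilibrium, $w=\eta A^Tr$. Hence (3) becomes $\eta\,\mathcal Q(X-X')\ge0$. The Lipschitz bound follows from the identity
$$\mathcal Q(p,r)=\langle p+r,r\rangle-(1-\rho)\|r\|^2. \tag{17}$$
For $R\in\mathcal D_\theta$ we have $X(cy)=cX(y)$, so $\mathcal Q(X'-cX)\ge0$. This is (10).

If $R=\operatorname{prox}_f$ is homogeneous and $w\in\partial f(x)$, then $cw\in\partial f(cx)$ for all $c\ge0$. Integrating along the ray gives $f(x)=f(0)+\frac12\langle x,w\rangle$. Substituting this into
$$f(x')\ge f(cx)+\langle cw,x'-cx\rangle$$
and using $w=\eta A^Tr$ gives (11). ∎

*Proof of Lemma 3.* Write $\delta=\delta_s$, $G=\lfloor n/s\rfloor$ and $b=\lfloor s/k\rfloor\ge s/(2k)$. Choose $bk$ disjoint groups of $G$ columns of $\Phi$, and arrange them into $b$ blocks of $k$ groups. In each group, select the first column that maximizes the inner product with $g$.

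Let $\nu_i$ be the sum of the selected columns in block $i$, divided by $\sqrt{k(1+\delta)}$. Put $\nu=\nu_\iota$, where $\iota$ is a uniform block index independent of $g$. The RIP gives part 1.

Distinct columns have squared distance at least $2(1-\delta)$. The Sudakov–Fernique inequality [21] states that a centered Gaussian vector with larger increment variances has a larger expected maximum. Thus
$$\mathbb E\langle\nu,g\rangle\ge\sqrt{k(1-\delta)/(1+\delta)}\;\mu_G.$$
Since $bk\le s$, the RIP also gives $\|\sum_i\nu_i\|^2\le b$, so $\|\mathbb E[\nu\mid g]\|\le b^{-1/2}$. Hence $\mathbb E\langle\nu,e\rangle\le\sqrt{s/b}\le\sqrt{2k}$. This proves part 3.

Talagrand's inequality [22] states that any law can be coupled with the standard Gaussian at a mean squared distance of at most twice its relative entropy. Condition on $\iota$ and on the $k$ columns selected in that block. Then $g$ is a Gaussian conditioned on an event, of probability $\pi$ say, and its relative entropy is $\log(1/\pi)$.

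Apply the inequality conditionally to obtain $g'$. Its conditional law is always standard Gaussian, so it is independent of $\nu$. Each block has at most $G^k$ possible selections, so the average of $2\log(1/\pi)$ is at most $2k\log G$. This proves part 2. ∎

## Appendix C: Proof of Theorem 2

By homogeneity, we take $\sigma=1$ from now on. We use the identity
$$\mathcal Q(e,g-e)=\rho\|g\|^2+(1-2\rho)\langle e,g\rangle-(1-\rho)\|e\|^2, \tag{18}$$
in which $|1-2\rho|\le1$.

Take $(g,\nu)$ from Lemma 3, independent of $h_0$. Write $F=F(R)$ and
$$X=X(Ah_0+g)=(Ah_0+e,\ g-e),\qquad X'=X(\nu)=(\nu-r',\ r').$$
Then $\mathbb E\|e\|^2\le s$ and $\|r'\|\le F$. Put $D_0=\rho m+\sqrt{sm}\,(1+\sqrt{\mathsf S_0})$. By (17) and (18),
$$\mathcal Q(X')\le F,\qquad \mathbb E\mathcal Q(X)=\mathbb E\mathcal Q(e,g-e)-\mathbb E\langle Ah_0,e\rangle\le D_0.$$
Taking expectations in (10) and optimizing over $c$ gives $\mathbb E\mathcal B(X,X')\le\sqrt{FD_0}$.

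On the other hand,
$$2\mathcal B(X,X')=\langle\nu,g-e\rangle+\big\langle r',\ Ah_0+(2\rho-1)g+2(1-\rho)e\big\rangle.$$
The vector paired with $r'$ has root-mean-square norm at most
$$\sqrt{m\mathsf S_0}+\sqrt m+2\sqrt s\le3D_0/\sqrt s\le3D_0/W_s,$$
because $W_s^2\le2k\log(n/s)\le s\le m$. Lemma 3 now yields
$$W_s\le2\sqrt{FD_0}+3FD_0/W_s.$$
So $z=\sqrt{FD_0}/W_s$ satisfies $(3z-1)(z+1)\ge0$. Hence $z\ge\frac13$, which is (9). ∎

## Appendix D: Proof of Theorem 3

In this appendix and the next, let
$$a=\sqrt{m\mathsf S},\qquad \ell=\log(n/\mathcal E),\qquad s=\lceil\mathcal E\rceil,\qquad D=\rho m+\sqrt{m\mathcal E},\qquad \Lambda=D/\sqrt{mK}.$$
Then $\ell\to\infty$ and $2k\ell=K\le\mathcal E=o(m)$. Equation (7) reads
$$\sqrt{\mathcal E}=\sqrt K+\chi Ka/D. \tag{19}$$
We have $\rho^2m/K\le\Lambda^2$ and $\chi\sqrt{\mathsf S}=(\sqrt{\mathcal E/K}-1)\Lambda\le\Lambda^2$. Assumption 2 therefore gives $\Lambda\to\infty$. Also $W_s\sim\sqrt K$.

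Let $R\in\mathcal D$ have worst-case PMSE $M^2$. We may assume $M^2\le\mathcal E$. Using Lemma 3, write
$$X=X(g)=(e,\ g-e),\qquad X'=X(a\nu+g')=(a\nu+e',\ g'-e').$$
Both experiments use channels in $\mathcal H$ with independent noise. Hence $\mathbb E\|e\|^2\le M^2$ and $\mathbb E\|e'\|^2\le M^2$.

*The class $\mathcal D_\theta$.* Put $X''=(e',g'-e')$, $V=\mathbb E\mathcal Q(X)$ and $V'=\mathbb E\mathcal Q(X'')$. By (18), for large $n$,
$$V\le D,\qquad V'-V\ge-3\sqrt{m\mathcal E}. \tag{20}$$
Since $g'$ is independent of $\nu$,
$$\mathbb E\mathcal Q(X')=V'-a\,\mathbb E\langle\nu,e'\rangle\le V'+aM.$$
The two components of $X-X''$ sum to $g-g'$. So (17) gives $\mathcal Q(X-X'')\le\|g-g'\|^2/(4(1-\rho))$. By polarization and Lemma 3,
$$2\,\mathbb E\mathcal B(X,X')=a\,\mathbb E\langle\nu,g-e\rangle+V+V'-\mathbb E\mathcal Q(X-X'')\ge\Omega+V+V',$$
where $\Omega=aW_s-K/(4(1-\rho))$. By Assumption 2, $\Omega\sim a\sqrt K$.

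Take expectations in (10) with $c=1+\xi$, where $\xi\ge0$. After rearrangement,
$$aM\ge\Omega+\xi(\Omega+V'-V)-\xi^2V.$$
Choose $\xi=\Omega/(2D)$ and apply (20):
$$M\ge\frac\Omega a+\frac{\Omega^2}{4aD}-\frac{3\Omega\sqrt{m\mathcal E}}{2aD}=(1+o(1))\Big(\sqrt K+\frac{Ka}{4D}\Big)-O\Big(\frac{\sqrt{\mathcal E}}\Lambda\Big).$$
By (19), the right side is $(1+o(1))\sqrt{\mathcal E}$.

*The class $\mathcal D_{\rm prox}$.* Here $\rho=0$, $\mathsf S\to\infty$ and $\mathcal E\sim K\sqrt{\mathsf S}$. We have
$$\mathbb E\langle p,r\rangle\le M\sqrt m,\qquad \mathbb E\langle p',r'\rangle\le M(a+\sqrt m),$$
$$\mathbb E\langle p',r\rangle\ge aW_s-2\sqrt{m\mathcal E}\sim a\sqrt K.$$
Taking expectations in (11) and optimizing over $c$ gives
$$(1-o(1))\,a^2K\le M^2\sqrt m\,(a+\sqrt m).$$
Hence $M^2\ge(1-o(1))K\sqrt{\mathsf S}$. ∎

## Appendix E: Proof of Theorem 4

Fix $\epsilon\in(0,1)$ and write $\delta=\delta_s$. Implied constants may depend on $\epsilon$, and all estimates are uniform over $h\in\mathcal H$. Set
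$$\tau=\sqrt{2(1+\delta)\ell},\qquad T_0=(1+\epsilon)\tau,\qquad \lambda=(1+2\epsilon)\tau/\sqrt m.$$
Take $\gamma=\epsilon$ for $\mathcal D_\theta$ and $\gamma=1$ for $\mathcal D_{\rm prox}$. By passing to subsequences, it suffices to treat two cases.

- *Case I: $\mathcal E/K\to\infty$.* Take $\zeta=\sqrt{\mathcal E/m}/\eta$.
- *Case II: $\mathcal E/K$ is bounded.* Take $\zeta=0$. Since $\Lambda\to\infty$, we have $D\sim\rho m$, and in particular $\theta>0$.

In both cases $\eta\zeta\to0$ and $\eta(\theta+\zeta)m\sim D$. Hence $\kappa'=\kappa(1/\eta+\zeta)$ satisfies
$$\kappa'k\le(1+o(1))(1+2\epsilon)^4\chi K/D. \tag{21}$$

*Step 1: A good event.* Let $I$ be the support of $h$. Let $Z_1=\|(\Phi^Tg)_I\|$, and let $Z_2$ be the norm of $\Phi^Tg$ after soft thresholding at $\tau$. Each coordinate of $\Phi^Tg$ has variance at most $1+\delta$. A standard Gaussian $\xi$ satisfies $\mathbb E(|\xi|-t)_+^2\le2e^{-t^2/2}/t^3$. Thus
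$$\mathbb EZ_1^2=O(k)=o(\mathcal E),\qquad \mathbb EZ_2^2=O(ne^{-\ell}\ell^{-3/2})=o(\mathcal E).$$
So there is a deterministic sequence $\omega\to0$ such that, with probability tending to one,
$$Z_1+Z_2\le\omega\sqrt{\mathcal E},\qquad \big|\,\|g\|/\sqrt m-1\big|\le\omega.$$
Steps 2–4 are deterministic on this event.

*Step 2: The LASSO path.* This is the usual cone argument for the LASSO, as in [11], [14]. Use the notation of Appendix A with $U=A$. For any $T\ge T_0$, put $d=\sqrt{m/n}\,(x_T-h)$, so that $r_T=g-\Phi d$. The optimality condition gives
$$\langle\Phi^Tr_T,d\rangle\ge T\big(\|d_{I^c}\|_1-\|d_I\|_1\big).$$
Also $\langle\Phi^Tg,d\rangle\le(Z_1+Z_2)\|d\|+\tau\|d_{I^c}\|_1$. Subtracting,
$$\|\Phi d\|^2+(T-\tau)\|d_{I^c}\|_1\le\big(T\sqrt k+\omega\sqrt{\mathcal E}\big)\|d\|. \tag{22}$$
Since $T\ge(1+\epsilon)\tau$ and $k\le\mathcal E/(2\ell)$, this implies $\|d\|_1=O(\sqrt{\mathcal E/\ell})\,\|d\|$.

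Split $d$ into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|d\|_1/\sqrt s$. Therefore
$$\|\Phi d\|\ge\sqrt{1-\delta}\,\|d\|-2\|d\|_1/\sqrt s\ge(1-o(1))\|d\|.$$
Combining this with (22) and with $J(h)\le\sqrt k\,a/\sqrt{1-\delta}$, we obtain, uniformly in $T\ge T_0$,
$$\|\Phi d\|\le(1+o(1))T\sqrt k+o(\sqrt{\mathcal E}), \tag{23}$$
$$j_T\le(1+o(1))\sqrt k\,a+O(\sqrt{\mathcal E/\ell})\,\|\Phi d\|. \tag{24}$$

*Step 3: The solution of (15) exceeds $T_0$.* We claim that $T/N_T$ is nondecreasing. Since $r_T/T$ is the projection of $y/T$ onto $\mathcal C$, consider the projections $q,q'$ of $cy,c'y$, where $0<c<c'$. Adding their variational inequalities with weights $c'$ and $c$ gives
$$c\|q'\|^2+c'\|q\|^2\le(c+c')\|q\|\,\|q'\|.$$
This forces $\|q\|\le\|q'\|$ and proves the claim.

By (23), $N_{T_0}\sim\sqrt m$, so $T_0/N_{T_0}<\lambda$ for large $n$. A solution of (15) has $T/N_T\ge\lambda$ by (12). Hence $T>T_0$.

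*Step 4: The equilibrium error.* By (12), (14) and (15),
$$T\le\lambda N_T+\kappa'j_T,\qquad N_T\le\|g\|+\|\Phi d\|.$$
Insert these bounds and (24) into (23). The coefficient of $\|\Phi d\|$ that appears on the right is
$$O\big(\lambda\sqrt k+\kappa'k\sqrt{\mathcal E/K}\big)=O\big(\sqrt{K/m}\big)=o(1),$$
by (21) and $D\ge\sqrt{m\mathcal E}$. Absorbing this term and using (19),
$$\|\Phi d\|\le(1+o(1))\big(\lambda\sqrt{km}+\kappa'ka\big)+o(\sqrt{\mathcal E})\le\big((1+2\epsilon)^4+o(1)\big)\sqrt{\mathcal E}.$$

By (16), the equilibrium $x$ satisfies $\|A(x-h)\|\le\|\Phi d\|+u$. If $u=0$, the preceding bound applies directly.

If $u>0$, we are in Case I, and (13) gives $T\le2\lambda N_T/\gamma$. Then (23) yields $\|\Phi d\|=O(\sqrt K)+o(\sqrt{\mathcal E})=o(\sqrt{\mathcal E})$, while $u\le\eta\zeta N_T\sim\sqrt{\mathcal E}$. In either case,
$$\|A(x-h)\|\le\big((1+2\epsilon)^4+o(1)\big)\sqrt{\mathcal E}. \tag{25}$$

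*Step 5: Expectation.* By Lemma 2, $\|A(x-h)\|$ is a Lipschitz function of $g$ with constant at most $1+1/(1-\rho)=O(1)$. The Gaussian Poincaré inequality bounds its variance by the square of this constant. Since (25) holds with probability tending to one and $\mathcal E\to\infty$,
$$\mathbb E\|A(x-h)\|^2\le\big((1+2\epsilon)^8+o(1)\big)\mathcal E.$$
For each $n$, parts 2 and 3 of Lemma 1 show that the risk of $LR_0$ converges to that of $R_0$ as $L\uparrow1$, uniformly on $\mathcal H$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## Appendix F: Proof of Corollary 1

The lower bound follows from Theorem 1. For the upper bound, we replace the null-space output of a DEQ without changing its PMSE.

Let $R\in\mathcal D_{1/2}$ be $L$-Lipschitz, and let $\Pi=I_n-A^TA$. For $b\in\mathbb R^m$, let $q(b)$ be the fixed point of $q\mapsto\Pi R(A^Tb+q)$. Set $\pi(b)=AR(A^Tb+q(b))$. From
$$\|\Delta\pi\|^2+\|\Delta q\|^2\le L^2\big(\|\Delta b\|^2+\|\Delta q\|^2\big),$$
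the homogeneous map $\pi$ is $L$-Lipschitz. The projected output $p=Ah^\star$ is the unique solution of $p=\pi(p+\eta(y-p))$.

Let $\Psi:\mathbb R^m\to\mathbb R^n$ be any positively homogeneous Lipschitz map. Put $Y(b)=\pi(b)+(b-\pi(b))/\eta$ and, for $c\in(0,1)$,
$$\widetilde R(z)=A^T\pi(Az)+(1-c)\,\Pi z+c\,\Pi\Psi(Y(Az)).$$
By convexity of the squared norm,
$$\|\Delta\widetilde R\|^2\le\big(L^2+c\operatorname{Lip}(\Psi\circ Y)^2\big)\|A\Delta z\|^2+(1-c)\|\Pi\Delta z\|^2.$$
So $\widetilde R\in\mathcal D_{1/2}$ for small $c$. Its equilibrium has the same projection $p$, and there $Y(Az)=y$. Its null-space component is thus $\Pi\Psi(y)$. Hence its MSE is at most the PMSE of $R$ plus $\mathbb E\|\Psi(y)-h\|^2$.

Let $\Psi_0$ be a measurable, positively homogeneous choice of the $k$-sparse least-squares estimate. By optimality, $\|A(\Psi_0(y)-h)\|$ is at most twice the largest norm of a projection of $g$ onto the span of $2k$ columns of $A$. A chi-square tail bound, a union bound and $\delta_{2k}\to0$ give
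$$\mathbb E\|\Psi_0(y)-h\|^2\le C\,\frac nm\,k\log\frac{en}k.$$

The map $\Psi_0$ is bounded on the unit sphere. Approximate it there in $L^2$ by Lipschitz maps $\Psi$, and extend them homogeneously. For $h\in\mathcal H$, the densities of $y$ are bounded by a common multiple of $e^{-\|y\|^2/4}$. So $\mathbb E\|\Psi(y)-\Psi_0(y)\|^2\to0$ uniformly on $\mathcal H$. Theorem 1 now gives the upper bound. ∎

## References

[1] H. Tian and L. Lian, "Unsupervised deep equilibrium model learning for large-scale channel estimation with performance guarantees," arXiv:2508.10546, 2025.

[2] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, 2009.

[3] S. Mohan, Z. Kadkhodaie, E. P. Simoncelli, and C. Fernandez-Granda, "Robust and interpretable blind image denoising via bias-free convolutional neural networks," *ICLR*, 2020.

[4] S. Herbreteau, E. Moebel, and C. Kervrann, "Normalization-equivariant neural networks with application to image denoising," *NeurIPS*, 2023.

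[5] O. Savir, Z. Fang, and J. Sulam, "Learning affine-equivariant proximal operators," arXiv:2604.15556, 2026.

[6] E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin, "Plug-and-play methods provably converge with properly trained denoisers," *ICML*, 2019.

[7] D. Gilton, G. Ongie, and R. Willett, "Deep equilibrium architectures for inverse problems in imaging," *IEEE Trans. Comput. Imaging*, 2021.

[8] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imaging Sci.*, 2021.

[9] S. Bamberger, R. Heckel, and F. Krahmer, "Approximating positive homogeneous functions with scale invariant neural networks," arXiv:2308.02836, 2023.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[11] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, 2018.

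[12] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

[13] A. Derumigny, "Improved bounds for square-root Lasso and square-root Slope," *Electron. J. Statist.*, 2018.

[14] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018.

[15] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[16] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[17] M. Kowalski, "Sparse regression using mixed norms," *Appl. Comput. Harmon. Anal.*, 2009.

[18] V. Chernozhukov, C. Hansen, and Y. Liao, "A lava attack on the recovery of sums of dense and sparse signals," *Ann. Statist.*, 2017.

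[19] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[20] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, 1965.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
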